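\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\cS}{\mathcal S}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf When Does Repeated Measures Imputation Define a Treatment Effect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The treatment effect implied by an imputation model is defined through the limit of the fitted model. We ask when this limit exists for the normal working model for repeated measures, with unstructured covariance and visit-specific coefficients, if some subjects drop out and others skip visits. We assume neither normality nor missingness at random. Instead, we bound the odds of each kind of missingness against completion, given the full data. With two visits, the population likelihood has a single stationary point if the product of the two bounds is less than one. With $T$ visits, we give a corresponding condition whose constant is best possible for every $T$. For a fixed dropout bound, the worst-case tolerable odds of skipping visits decay exponentially in $T$, at a rate that we determine. If only one pattern of skipped visits can occur, the worst-case tolerable probability of not completing is $1/2$ for two visits and asymptotically $\pi^4/(4\log^2T)$. Beyond these limits, there are trials with no average treatment effect in which one-step imputation reports a significant benefit or a significant harm, each with probability tending to one half.
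\end{abstract}

\section{Introduction}\label{sec-intro}

Outcomes in longitudinal randomized trials go missing in two ways: subjects drop out, and subjects skip a visit and return. Both kinds are commonly imputed from a multivariate normal working model, the mixed model for repeated measures (MMRM); see \citet{Carpenter2013} and \citet{Wolbers2022}. \citet{Nordland2026} take the treatment effect implied by the imputation model as the target parameter, without claiming that the model is true, and derive one-step inference for it. Like the general theory of misspecified likelihoods \citep{White1982}, their construction presupposes that the fitted parameter has a limit. In their repeated measures example, where either of two outcomes may be missing, this is not automatic.

With dropout alone, the likelihood factors into least squares regressions and has one maximum \citep{Anderson1957}. Skipped visits destroy the factorization. \citet{Murray1977} gave a bivariate data set with two global maxima, and \citet{Hosten2009} showed that the bivariate likelihood equations have nine complex solutions for generic data. On the positive side, \citet{WangDu2021} show that MMRM treatment effect estimators tolerate misspecification when data are missing completely at random, and \citet{Maruo2026} study the validity of MMRM tests under informative missingness. We are not aware of a published condition on the missingness probabilities that allows both non-monotone and informative missingness and guarantees a unique maximum for every outcome distribution.

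We therefore ask how rare skipped visits must be for the imputed treatment effect to be well defined. The answer has three parts:
\begin{enumerate}
\item The population likelihood has exactly one stationary point if the odds of skipping visits lie below a threshold determined by the dropout and the number of visits. The fitted parameter is then asymptotically linear, as one-step imputation requires. A version of the condition can be checked on a given data set.
\item The constant in the threshold cannot be improved. Above it, the likelihood can have two global maxima that imply treatment effects of opposite sign, even when missingness depends only on a baseline covariate.
\item The constant has a closed form for two and three visits. For many visits, we find its exact exponential rate of decay and its limit when dropout is rare.
\end{enumerate}

The uniqueness proof follows the strategy of \citet{Makelainen1981}, which is to show that every stationary point is a strict local maximum. It also uses the missing information principle \citep{Orchard1972,Louis1982}. The new step is a bound on the missing information that holds at every stationary point, however poorly the model fits there. To evaluate the bound we use the numerical range theorem of \citet{Crouzeix2017}.

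Section~\ref{sec-meth} states the results, Section~\ref{sec-ex} applies them to trials with two, several and many visits, and Section~\ref{sec-dis} discusses their scope. The theorems are proved in the Supplementary Material.

\section{Methods}\label{sec-meth}

\subsection{Setup \& Target Parameter}\label{sec-setup}

Each subject has baseline covariates $X$, a randomized treatment $A\in\{0,1\}$, and outcomes $Y=(Y_1,\dots,Y_T)^\top$, where $T\ge2$. Let $W$ be a vector of functions of $(X,A)$ that includes $1$ and $A$, and put $V=(W^\top,Y^\top)^\top$. Write $[k]=\{1,\dots,k\}$, and let $\cS\subseteq[T]$ be the set of visits at which the outcome is observed. We call $[T]$ the complete pattern and $\mathcal D=\{[1],\dots,[T-1]\}$ the \emph{dropout patterns}. The remaining nonempty subsets are the \emph{gap patterns}, and we denote their collection by $\mathcal G$.

The working model is $Y\mid W\sim\mathcal N(BW,\Sigma)$, where $B$ is unrestricted and $\Sigma$ is any positive definite matrix. Put $\theta=(B,\Sigma)$. Up to a constant, the population log-likelihood is $-\ell(\theta)/2$, where
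\[
\ell(\theta)=\E\left[\log\det\Sigma_{\cS}+(Y-BW)_{\cS}^\top\,\Sigma_{\cS}^{-1}\,(Y-BW)_{\cS}\right].
\]
Here the subscript selects the observed coordinates. Subjects with $\cS=\emptyset$ contribute zero.

Let $\tilde Y(\theta)$ equal $Y_T$ if $T\in\cS$, and otherwise the conditional mean of $Y_T$ given $(W,Y_\cS)$ under the working model. Define
\[
\Psi(\theta)=\E[\tilde Y(\theta)\mid A=1]-\E[\tilde Y(\theta)\mid A=0].
\]
The target parameter of \citet{Nordland2026} is $\Psi(\theta^\ast)$, where $\theta^\ast$ is the limit of the maximum likelihood estimator $\widehat\theta$ from $n$ iid subjects.

Throughout, we assume that $\E\|V\|^2<\infty$ and that $C=\E[I(\cS=[T])VV^\top]$ is positive definite. The missingness is restricted only through bounds on the odds against completion. For constants $\kappa>0$ and $\zeta,\zeta_S\ge0$, we assume that almost surely
\begin{equation}\label{eq-odds}
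\begin{aligned}
\Prob(\cS\in\mathcal D\mid V)&\le\kappa\,\Prob(\cS=[T]\mid V),\\
\Prob(\cS\in\mathcal G\mid V)&\le\zeta\,\Prob(\cS=[T]\mid V),\\
\Prob(\cS=S\mid V)&\le\zeta_S\,\Prob(\cS=[T]\mid V),\qquad S\in\mathcal G.
\end{aligned}
\end{equation}
The last line always holds with $\zeta_S=\zeta$, and with $\zeta_S=0$ if $S$ does not occur. Since $V$ contains the unobserved outcomes, the missingness may be informative. Finally, let
\[
\eta=\min\Big\{\sum_{S\in\mathcal G}\frac{\zeta_S}{1+\zeta_S},\;7T\zeta\Big\},
\qquad
\delta=\Prob\big(\cS\in\{[1],\dots,[T-2]\}\mid\cS\ne\emptyset\big).
\]
With a single gap pattern we can take $\eta=\zeta/(1+\zeta)$. The proportion $\delta$ of early dropouts is at most $\kappa/(1+\kappa)$, and it is zero when $T=2$.

\subsection{Uniqueness \& Asymptotics}\label{sec-results}

Let $P_k$ be the projection of $\mathbb R^r$ onto its first $k$ coordinates. Call positive semidefinite $r\times r$ matrices $D_1,\dots,D_r$ \emph{feasible} if
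\begin{equation}\label{eq-feasible}
\sum_{k=1}^r\big(\kappa^{-1}D_k+P_kD_kP_k\big)\preceq I.
\end{equation}
With $\|\cdot\|$ denoting the operator norm, define
\[
\omega_r(\kappa)=1-\max\Big\{\Big\|\sum_{k=1}^rP_kD_kP_k\Big\|:\ D_1,\dots,D_r\text{ feasible}\Big\}.
\]

\begin{theorem}\label{thm-unique}
Suppose that \eqref{eq-odds} holds and that
\begin{equation}\label{eq-condition}
\eta<(1-\delta)\,\omega_{T-1}(\kappa).
\end{equation}
Then the population likelihood has exactly one stationary point $\theta^\ast$. It is the global maximizer, and the Hessian there is nonsingular. If also $\E\|V\|^4<\infty$, then with probability tending to one the sample likelihood has exactly one stationary point $\widehat\theta$, and $\widehat\theta$ is asymptotically linear for $\theta^\ast$.
\end{theorem}

The next result shows that $\omega_{T-1}(\kappa)$ cannot be replaced by a larger constant in \eqref{eq-condition}. Let $\widehat\Psi$ be the difference between the arm means of $\tilde Y(\widehat\theta)$, which is the one-step imputation estimator without covariate augmentation. Here $\widehat\theta$ is a global maximizer of the sample likelihood, with ties broken uniformly at random.

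\begin{theorem}\label{thm-sharp}
Let $T\ge2$ and $\zeta/(1+\zeta)>\omega_{T-1}(\kappa)$. Fix a pattern $S$ with $1\notin S$ and $T\in S$, such as skipping only the first visit. There is a trial with 1:1 allocation, $W=(1,A,X)^\top$ and finite moments of all orders that satisfies \eqref{eq-odds}, with $S$ as its only gap pattern and $\zeta_S=\zeta$, and has the following properties.
\begin{enumerate}
\item The average treatment effect on $Y_T$ is zero. Missingness depends only on $X$, and every subject completes with probability at least $1/(1+\max\{\kappa,\zeta\})$.
\item The population likelihood has exactly two global maximizers $\theta_+$ and $\theta_-$. Both have nonsingular Hessians, and $\Psi(\theta_\pm)=\pm\psi$ for some $\psi>0$.
\item The estimator $\widehat\Psi$ converges in distribution to the uniform law on $\{-\psi,\psi\}$, while its influence function standard error is $O_P(n^{-1/2})$.
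\end{enumerate}
The overall proportion of incomplete subjects, and hence $\delta$, can be taken arbitrarily small.
\end{theorem}

In such a trial, the Wald test declares benefit with probability tending to $1/2$ and harm with probability tending to $1/2$. Oscillation between equally good misspecified fits is familiar from \citet{Berk1966}. Theorems~\ref{thm-unique} and~\ref{thm-sharp} determine how much missingness it takes to produce it.

It remains to evaluate the constant. Define
\[
\lambda(\kappa)=\prod_{j=1}^\infty\coth^4\!\left(\frac{(2j-1)\pi^2}{4\arsinh\sqrt\kappa}\right)>1,
\qquad
G_r=\sum_{j=0}^{r-1}\binom{2j}{j}^216^{-j}.
\]

\begin{theorem}\label{thm-omega}
\begin{enumerate}
\item[(a)] For all $\kappa>0$ and $r\ge1$,
\[
\omega_1(\kappa)=\frac1{1+\kappa},\qquad
\omega_2(\kappa)=\frac14\left(\sqrt{\frac{9+\kappa}{1+\kappa}}-1\right)^2,\qquad
\omega_r(\kappa)\ge1-\kappa G_r^2.
\]
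\item[(b)] For all $\kappa>0$ and $r\ge1$,
\[
\frac{\{1-(1+\kappa)^{-1/2}\}^2}{24}\,\lambda(\kappa)^{-2r}\le\omega_r(\kappa)\le\frac{\lambda(\kappa)^{-2(r-1)}}{1+\kappa}.
\]
\item[(c)] If $\kappa\to0$ and $\pi^{-1}\sqrt\kappa\log r\to\vartheta\in[0,\infty]$, then
\[
\omega_r(\kappa)\to\cos^2\big(\min\{\vartheta,\pi/2\}\big).
\]
\end{enumerate}
\end{theorem}

\subsection{Link to Missing Information}\label{sec-link}

A stationary point is a strict local maximum if its largest fraction of missing information is less than one. We show that the dropout patterns contribute at most $1-(1-\delta)\omega_{T-1}(\kappa)$ to this fraction and that the gap patterns contribute at most $\eta$. Dropout alone never brings the fraction to one. Under misspecification it can come exponentially close, and rare gaps then supply the rest.

The proof uses \eqref{eq-odds} only through the moment matrices $D_S=\E[I(\cS=S)VV^\top]$, which satisfy
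\begin{equation}\label{eq-moments}
\sum_{S\in\mathcal D}D_S\preceq\kappa C,\qquad
\sum_{S\in\mathcal G}D_S\preceq\zeta C,\qquad
D_S\preceq\zeta_SC\quad(S\in\mathcal G).
\end{equation}
It therefore gives a finite-sample certificate. Fill in the missing outcomes in any way, and compute the smallest constants for which the empirical version of \eqref{eq-moments} holds. These are generalized eigenvalues. If they satisfy \eqref{eq-condition} with the empirical $\delta$, then the sample likelihood has exactly one stationary point.

\section{Missingness Pattern Examples}\label{sec-ex}

\subsection{Two visits}\label{sec-two}

This is the repeated measures setting of \citet{Nordland2026}, with a linear mean. The only gap pattern is $\{2\}$, and \eqref{eq-condition} reduces to
\[
\kappa\zeta<1.
\]
By Theorem~\ref{thm-sharp}, uniqueness can fail whenever $\kappa\zeta>1$.

The two implied effects can be far apart. Let $Y=(2A-1)Z$, and let $X$ label three types of subjects, with $(X,Z,\cS)$ independent of $A\sim\text{Bernoulli}(1/2)$.
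\begin{itemize}
\item With probability $1/3$, $Z=(1,0)^\top$, and visit 2 is missed with probability $3/4$.
\item With probability $\alpha$, $Z=(0,\pm\alpha^{-1/2})^\top$ with a fair sign, and visit 1 is missed with probability $4/5$.
\item The remaining subjects have $Z=0$ and complete the trial.
\end{itemize}
Then $\kappa=3$ and $\zeta=4$, and $Y_2$ has mean zero and variance one in both arms. As in Section~\ref{sec-supp-sharp}, the fit reduces to a one-sample fit for $Z$, and $\Psi$ is twice the fitted mean of $Z_2$. Let $s$ be one minus the squared correlation. As $\alpha\to0$, the minimum of $\ell$ over the means tends to
\[
\log\sigma_1^2+\frac34\log(\sigma_2^2s)+\frac1s\Big(\frac{2}{27\sigma_1^2}+\frac1{5\sigma_2^2}\Big)+\frac4{27\sigma_1^2}+\frac4{5\sigma_2^2}.
\]
This is strictly convex in the logarithms of $(\sigma_1^2,\sigma_2^2,s)$, with minimum at $(8/27,\,8/5,\,1/2)$. The fitted slope of $Z_2$ on $Z_1$ is thus $\pm\sqrt{27/10}$. The mean of $Z_1$ is $1/3$ overall and tends to $1/9$ among completers. Hence the imputed treatment effects tend to $\pm(4/9)\sqrt{27/10}\approx\pm0.73$ standard deviations.

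\subsection{A moderate number of visits}

Take $T=5$ and $\kappa=1/4$, so that each subject is at least four times as likely to complete as to drop out. Then $\delta\le0.2$, and Theorem~\ref{thm-omega}(a) gives $\omega_4\ge0.446$. The imputed treatment effect is therefore well defined whenever $\sum_S\zeta_S/(1+\zeta_S)\le0.35$. For example, each of the first four visits may be skipped on its own with odds up to $0.09$. This holds for every outcome distribution allowed in Section~\ref{sec-setup}.

\subsection{Many visits}

First allow all gap patterns and fix $\kappa$. Let $\zeta^\ast_T$ be the supremum of those $\zeta$ for which the first two lines of \eqref{eq-odds} guarantee a unique maximizer.

\begin{corollary}
With $\omega=\omega_{T-1}(\kappa)$,
\[
\frac{\omega}{7T(1+\kappa)}\le\zeta^\ast_T\le\frac{\omega}{1-\omega},
\qquad\text{and hence}\qquad
\lim_{T\to\infty}(\zeta^\ast_T)^{1/T}=\lambda(\kappa)^{-2}.
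\]
\end{corollary}

This follows from Theorems~\ref{thm-unique}, \ref{thm-sharp} and~\ref{thm-omega}(b), since $1-\delta\ge1/(1+\kappa)$. The decay is exponential for every $\kappa>0$, but it is fast only if some subjects are very likely to drop out. For $\kappa=1$, $3$ and $9$, the value of $\lambda$ is about $1.03$, $1.21$ and $1.70$.

Next, bound only the probability of not completing. Let $\varepsilon_T$ be the supremum of those $\varepsilon$ for which the maximizer is unique in every trial that has at most one gap pattern and satisfies $\Prob(\cS=[T]\mid V)\ge1-\varepsilon$.

\begin{corollary}
We have $\varepsilon_2=1/2$, and $\varepsilon_T\sim\pi^4/(4\log^2T)$ as $T\to\infty$.
\end{corollary}

\begin{proof}
Take $\kappa=\zeta=\varepsilon/(1-\varepsilon)$. Uniqueness holds if $\varepsilon<(1-\delta)\omega_{T-1}(\kappa)$, where $\delta\le\varepsilon$, and it can fail if $\varepsilon>\omega_{T-1}(\kappa)$. This settles $T=2$.

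Now let $\varepsilon=c/\log^2T$. If $c<\pi^4/4$, then $\omega_{T-1}\to\cos^2(\sqrt c/\pi)>0$ by Theorem~\ref{thm-omega}(c), so uniqueness holds for large $T$. If $c>\pi^4/4$, then $\log\coth x\ge2e^{-2x}$ gives $\log\lambda\ge T^{-\pi^2/(2\sqrt c)+o(1)}$. Thus $T\log\lambda$ grows at least as fast as a positive power of $T$, and Theorem~\ref{thm-omega}(b) gives $\omega_{T-1}=o(\varepsilon)$.
\end{proof}

\section{Discussion}\label{sec-dis}

Targeting the effect implied by an imputation model removes the need for the model to be correct, but the model must still have a unique best fit. For repeated measures imputation, \eqref{eq-condition} guarantees this. Theorem~\ref{thm-unique} concerns only the fit, so it also covers reference-based rules computed from the same $\widehat\theta$. If the model is fitted separately in each arm, the theorem applies within each arm, with $A$ removed from $W$.

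When uniqueness fails, the usual output may give no warning. In Theorem~\ref{thm-sharp}, the fit is a global maximum, the information matrix is nonsingular, and the standard error is small. The certificate in Section~\ref{sec-link} can rule this situation out. If the certificate fails, one option is to fit the model only to the outcomes that precede each subject's first missed visit. The fit is then unique, although the target parameter changes in general.

The results have several limitations. They describe the worst case, and our counterexamples use small subgroups with extreme outcomes. For $T\ge3$ and one gap pattern, the two theorems differ by the factor $1-\delta$, so we have not found the exact threshold at a prescribed $\delta>0$. With unrestricted gap patterns, a further factor of order $T$ separates the bounds. Finally, the proofs do not cover structured covariance matrices or coefficients shared across visits. Restrictions on the coefficients can cause multimodality even with complete data \citep{Drton2004}.

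\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Uniqueness of the stationary point}\label{sec-supp-unique}

We prove Theorem~\ref{thm-unique} from \eqref{eq-moments}. Conditioning on $\cS\ne\emptyset$ multiplies $\ell$ and all $D_S$ by the same constant. We may therefore assume that the probabilities $p_S=\Prob(\cS=S)$ of the nonempty patterns sum to one. Since $V$ contains an intercept, the inequalities \eqref{eq-moments} also hold with $p_S$ in place of $D_S$ and $p_{[T]}$ in place of $C$.

\paragraph{Reduction to a covariance matrix.}
For a positive definite matrix $\Gamma$ of order $d=\dim V$, let
\[
\bar\ell(\Gamma)=\sum_S\big\{p_S\log\det\Gamma_{(S)}+\tr(\Gamma_{(S)}^{-1}D_{S,(S)})\big\},
\]
where $(S)$ selects the coordinates of $W$ and $Y_S$. Put $B=\Gamma_{YW}\Gamma_{WW}^{-1}$ and $\Sigma=\Gamma_{YY}-B\Gamma_{WY}$. The map $\Gamma\mapsto(\Gamma_{WW},B,\Sigma)$ is a diffeomorphism, and
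\[
\bar\ell(\Gamma)=\log\det\Gamma_{WW}+\tr(\Gamma_{WW}^{-1}\E[WW^\top])+\ell(B,\Sigma).
\]
The function of $\Gamma_{WW}$ on the right has one stationary point, a nondegenerate minimum. It therefore suffices to study $\bar\ell$.

With $s=\|\Gamma^{-1}\|$, we have $\|\Gamma\|\ge1/s$ and
\begin{equation}\label{eq-coercive}
\bar\ell(\Gamma)\ge p_{[T]}\log\|\Gamma\|+s/\|C^{-1}\|-d\max\{\log s,0\}.
\end{equation}
Thus the sublevel sets of $\bar\ell$ are compact in the positive definite cone. This holds uniformly under small changes of the $p_S$ and $D_S$.

\paragraph{The Hessian.}
Let $\Gamma$ be any stationary point. Replace $V$ by $\Gamma^{-1/2}V$, and transform $C$ and the $D_S$ accordingly. This preserves \eqref{eq-moments}. Pattern $S$ now reveals $O_SV$, where $O_S$ is the orthogonal projection onto the span of the columns of $\Gamma^{1/2}$ indexed by $(S)$. Put $\Pi_S=I-O_S$ and $\tilde D_S=O_SD_SO_S$.

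For symmetric $H$, put $H_S=O_SHO_S$. Up to a constant, the objective along the path $I+xH$ is
\[
\sum_S\big[p_S\log\det(I+xH_S)+\tr\{(I+xH_S)^{-1}\tilde D_S\}\big].
\]
The first derivative vanishes at $x=0$ for all $H$. Hence $\sum_S\tilde D_S=\sum_Sp_SO_S$, that is,
\begin{equation}\label{eq-stationary}
\sum_S(\tilde D_S+p_S\Pi_S)=I.
\end{equation}
The second derivative is $\sum_S\{2\tr(HO_SH\tilde D_S)-p_S\|H_S\|_F^2\}$, where $\|\cdot\|_F$ is the Frobenius norm. Substitute $O_S=I-\Pi_S$ in the trace, and use \eqref{eq-stationary} together with the identity
\[
2\|HO_S\|_F^2-\|H_S\|_F^2=\|H\|_F^2-\|\Pi_SH\Pi_S\|_F^2.
\]
The second derivative becomes
\begin{equation}\label{eq-hessian}
\|H\|_F^2-\sum_{S\ne[T]}\mathcal M_S,\qquad
\mathcal M_S=p_S\|\Pi_SH\Pi_S\|_F^2+2\tr(\Pi_SH\tilde D_SH\Pi_S).
\end{equation}
Here $\mathcal M_S$ is the missing information due to pattern $S$.

\begin{lemma}\label{lem-chain}
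Let $S_1\subsetneq\dots\subsetneq S_r\subsetneq[T]$ be nonempty patterns with $\sum_kD_{S_k}\preceq\kappa C$. Put $\delta'=p_{S_1}+\dots+p_{S_{r-1}}$. Then
\[
\sum_{k=1}^r\mathcal M_{S_k}\le\{1-(1-\delta')\omega_r(\kappa)\}\|H\|_F^2.
\]
\end{lemma}

\begin{proof}
Write the subscript $k$ for $S_k$. Let $O_0=0$, $O_{r+1}=I$ and $E_t=O_t-O_{t-1}$. Put $H_t=E_tHO_{t-1}$ and $R=\sum_k(\tilde D_k+p_k\Pi_k)$. Since $\Pi_k=\sum_{t>k}E_t$,
\begin{align*}
\|H\|_F^2&=\sum_{t=1}^{r+1}\big\{\|E_tHE_t\|_F^2+2\|H_t\|_F^2\big\},\\
\mathcal M_k&=\sum_{t>k}\big[p_k\|E_tHE_t\|_F^2+2\tr\{H_t(\tilde D_k+p_k\Pi_k)H_t^\top\}\big].
\end{align*}
As $H_t=H_tO_r$, summing over $k$ gives
\[
\sum_k\mathcal M_k\le\max\Big\{\sum_kp_k,\ \|O_rRO_r\|\Big\}\|H\|_F^2.
\]
The first entry of the maximum is at most $\kappa/(1+\kappa)$. This is at most $1-\omega_r$, because $D_1=\dots=D_{r-1}=0$ and $D_r=\kappa I/(1+\kappa)$ is a feasible choice in \eqref{eq-feasible}.

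For the second entry, let
\[
\Lambda=I-\sum_kp_k\Pi_k=\sum_t(1-p_1-\dots-p_{t-1})E_t.
\]
By \eqref{eq-stationary}, $C+R\preceq I$. Hence $\sum_k(\kappa^{-1}D_k+\tilde D_k)\preceq\Lambda$.

Any $v$ in the range of $O_r$ can be written as $v=Qu$ with $u\in\mathbb R^r$, where column $t$ of $Q$ lies in the range of $E_t$ and $Q^\top\Lambda Q=I$. Then $O_kQ=QP_k$, so the matrices $Q^\top D_kQ$ are feasible. It follows that $v^\top(\sum_k\tilde D_k)v\le(1-\omega_r)v^\top\Lambda v$. Therefore
\[
v^\top(I-R)v=v^\top\Big(\Lambda-\sum_k\tilde D_k\Big)v\ge\omega_r\,v^\top\Lambda v\ge(1-\delta')\omega_r\|v\|^2.\qedhere
\]
\end{proof}

\paragraph{The gap patterns.}
The definition gives $\omega_1(\kappa)=1/(1+\kappa)$. Applying Lemma~\ref{lem-chain} with $r=1$ to a gap pattern thus yields $\mathcal M_S\le\zeta_S(1+\zeta_S)^{-1}\|H\|_F^2$.

For the other bound in the definition of $\eta$, note that $\Pi_S\preceq\Pi_\emptyset$, where $\Pi_\emptyset$ has rank $T$. Thus
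\[
\|\Pi_SHO_SD_S^{1/2}\|_F\le\|HD_S^{1/2}\|_F+\|H\|_F\|\Pi_\emptyset D_S^{1/2}\|_F.
\]
We also have $\sum_{\mathcal G}D_S\preceq\zeta C\preceq\zeta I$ and $\sum_{\mathcal G}p_S\le\zeta$. Minkowski's inequality now gives
\[
\sum_{S\in\mathcal G}\mathcal M_S\le\zeta\{1+2(1+\sqrt T)^2\}\|H\|_F^2\le7T\zeta\|H\|_F^2.
\]

\paragraph{Conclusion.}
Apply Lemma~\ref{lem-chain} to the dropout patterns. The second derivative \eqref{eq-hessian} is then at least $\{(1-\delta)\omega_{T-1}-\eta\}\|H\|_F^2$. Under \eqref{eq-condition}, every stationary point is therefore a nondegenerate local minimum of $\bar\ell$, and in particular isolated.

By \eqref{eq-coercive}, every trajectory of the negative gradient flow converges to one of these points. Their basins of attraction are open and disjoint, and they cover the connected cone. Hence there is exactly one stationary point, and it is the global minimum.

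For the sample likelihood, note that $C\succ0$. With probability tending to one, the empirical full-data moments therefore satisfy \eqref{eq-moments} with slightly larger constants, and the empirical $\delta$ is close to $\delta$. If $\kappa'>\kappa$ and $(D_k)$ is feasible for $\kappa'$, then $(\kappa D_k/\kappa')$ is feasible for $\kappa$. Thus
\[
1-\omega_r(\kappa')\le(\kappa'/\kappa)\{1-\omega_r(\kappa)\},
\]
so \eqref{eq-condition} persists and the sample stationary point is unique. By the implicit function theorem, it is a smooth function of the observed pattern frequencies and moments near their population values. The delta method gives asymptotic linearity. \qed

\section{A trial with two imputed treatment effects}\label{sec-supp-sharp}

We prove Theorem~\ref{thm-sharp}. Let $r=T-1$. In this section, the block indices 1 and 2 refer to the first $r$ coordinates and the last coordinate.

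\paragraph{A limiting objective.}
Take an optimal feasible family, shrink it slightly, and add a small multiple of $I$ to $D_r$. Since $\zeta/(1+\zeta)>\omega_r$, we can arrange that \eqref{eq-feasible} is strict, that $D_r\succ0$, and that
\begin{equation}\label{eq-excess}
u^\top\Big(\sum_kP_kD_kP_k\Big)u+d>1
\end{equation}
for some $d\in(0,\zeta/(1+\zeta))$ and some unit vector $u$ with $u_1\ne0$. Define
\[
C=\diag\Big(I-\sum_kP_kD_kP_k,\ 1-d\Big),\qquad
C_0=C-\diag\Big(\kappa^{-1}\sum_kD_k,\ d/\zeta\Big).
\]
Then $C_0\succ0$.

We use outcome coordinates $z$, related to the original coordinates $y$ by
\begin{equation}\label{eq-coordinates}
y_1=z_1,\qquad y_t=z_t-(u_t/u_1)z_1\quad(1<t<T),\qquad y_T=z_T.
\end{equation}
Pattern $[k]$ reveals exactly $z_1,\dots,z_k$. Extend $u$ by a zero, and let $e_T$ be the last unit vector. The projection $O_S$ of the gap pattern satisfies $O_Su=0$ and $O_Se_T=e_T$.

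Let $\ell_0(\Sigma)$ be the function $\bar\ell$ in the $z$ coordinates, with no $W$ and with $p_{[T]}=1$ and all other pattern probabilities zero. Its moment matrices are $C$ for the complete pattern, $\diag(D_k,0)$ for $[k]$, and $d\,e_Te_T^\top$ for $S$. Formulas \eqref{eq-coercive}--\eqref{eq-hessian} apply to $\ell_0$.

By \eqref{eq-stationary}, $\Sigma=I$ is stationary. In the direction $H=ue_T^\top+e_Tu^\top$, the second derivative \eqref{eq-hessian} is
\[
2-2u^\top\Big(\sum_kP_kD_kP_k\Big)u-2d,
\]
which is negative by \eqref{eq-excess}. Hence $\min\ell_0<\ell_0(I)$.

On the set $\{\Sigma_{12}=0\}$, the gap term equals $d/\Sigma_{22}$. Parametrize $\Sigma_{11}$ by the coefficients $\beta_t$ and variances $\sigma_t^2$ of the successive regressions. Then
\[
\ell_0=\sum_{t=1}^r\{\log\sigma_t^2+q_t(\beta_t)/\sigma_t^2\}+\log\Sigma_{22}+1/\Sigma_{22},
\]
where each $q_t$ is a positive, strictly convex quadratic ($q_1$ is a positive constant). This function has one stationary point, its global minimum, which must be $I$. Consequently,
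\begin{equation}\label{eq-broken}
\min\ell_0<\min_{\Sigma_{12}=0}\ell_0.
\end{equation}

\paragraph{Exactly two minimizers.}
Add a small perturbation $\Xi$ to $(C_{11},C_{22},D_r)$, and update $C_0$. This preserves $D_r\succ0$ and $C_0\succ0$, and by \eqref{eq-coercive} it preserves \eqref{eq-broken}. With $\Omega=\Sigma^{-1}$, the perturbation adds $\langle\Xi,\Phi(\Sigma)\rangle$ to $\ell_0$, where
\[
\Phi(\Sigma)=(\Omega_{11},\ \Omega_{22},\ \Sigma_{11}^{-1}),\qquad
\Sigma_{11}^{-1}=\Omega_{11}-\Omega_{12}\Omega_{21}/\Omega_{22}.
\]
Thus $\Phi$ determines $\Sigma$ up to the sign of $\Sigma_{12}$, and $\Phi$ is an immersion on $\{\Sigma_{12}\ne0\}$.

The minimum of $\ell_0$ is concave in $\Xi$, and hence differentiable at almost every $\Xi$. The value of $\Phi$ at any minimizer is a supergradient. At a point of differentiability, all minimizers therefore share one value of $\Phi$.

Because $\Phi$ is an immersion, $(\Sigma,\Xi)\mapsto\nabla_\Sigma\ell_0$ is a submersion on $\{\Sigma_{12}\ne0\}$. By the parametric form of Sard's theorem, all stationary points in this set are nondegenerate for almost every $\Xi$.

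Fix a small $\Xi$ with both properties. The function $\ell_0$ is invariant under a change of sign of $\Sigma_{12}$. It therefore has exactly two global minimizers $\Sigma_\pm$, both nondegenerate. Their regression coefficients $\Sigma_{11}^{-1}\Sigma_{12}$ are $\pm\beta$, with $\beta\ne0$.

\paragraph{The data-generating mechanism.}
Let $\alpha>0$ be small, and let $X\in\{0,\dots,T\}$ label the following types. Given $X$, the pattern is drawn independently of $Z$.
\begin{itemize}
\item Type $k\in[r]$ has probability $\alpha(1+1/\kappa)$. Its $Z$ is normal with covariance $\diag(D_k,0)/\alpha$. The mean is zero for $k<r$ and $\nu=(\beta^\top,0)^\top$ for $k=r$. The pattern is $[k]$ with probability $\kappa/(1+\kappa)$ and is otherwise complete.
\item Type $T$ has probability $\alpha(1+1/\zeta)$ and $Z\sim\mathcal N(0,d\,e_Te_T^\top/\alpha)$. The pattern is $S$ with probability $\zeta/(1+\zeta)$ and is otherwise complete.
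\item Type 0 has the remaining probability and $Z\sim\mathcal N(0,C_0)$. It always completes.
\end{itemize}
Draw $A\sim\text{Bernoulli}(1/2)$ independently, put $h=2A-1$, and obtain $Y$ from $z=hZ$ through \eqref{eq-coordinates}. Then \eqref{eq-odds} and part 1 hold, and the proportion of incomplete subjects is $T\alpha$.

Within each pattern, the cross moments of $(1,X)$ with $(h,Y)$ vanish. Hence $\ell$ is the sum of two terms. The first is a positive definite quadratic form in the coefficients of $(1,X)$. The second is the one-sample objective $\ell_\alpha(\mu,\Sigma)$ for $Z$, where $\mu$ is the coefficient of $h$. At a minimizer the coefficients of $(1,X)$ vanish, and the Hessian is block diagonal between them and $(\mu,\Sigma)$.

As $\alpha\to0$, the pattern probabilities and moments converge. Thus $\ell_\alpha$ converges to $\ell_0(\Sigma)+\mu^\top\Sigma^{-1}\mu$, locally uniformly with all derivatives. By \eqref{eq-coercive} and nondegeneracy, for small $\alpha$ the global minimizers lie in small neighborhoods of $(0,\Sigma_\pm)$, each of which contains exactly one stationary point. The law of the data is invariant under $Y_T\mapsto-Y_T$, and this reflection exchanges the two points. Both are therefore global minimizers, and both are nondegenerate.

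\paragraph{The two treatment effects.}
For a pattern $S'$, let $K_{S'}$ be the matrix of its quadratic form in $z$. Then $\mu+\Sigma K_{S'}(z-\mu)$ is the conditional mean of $z$ given the observed part. The stationarity equation for $\mu$ is $\E[K_\cS(Z-\mu)]=0$. Multiplying by $\Sigma$ shows that the imputed $Z$ has mean $\mu$, so $\Psi=2\mu_T$.

Only type $r$ has a nonzero mean, so the same equation reads
\[
\Big(\sum_{S'}p_{S'}K_{S'}\Big)\mu=\alpha\big(\kappa^{-1}\Sigma^{-1}+K_{[r]}\big)\nu.
\]
The matrix on the left tends to $\Sigma_\pm^{-1}$. Hence $\mu_T/\alpha\to\pm\|\beta\|^2\ne0$, which proves part 2 for small $\alpha$.

Fix such an $\alpha$, and apply the same perturbation argument to the empirical moments. With probability tending to one, $\widehat\theta$ is one of two stationary points, which converge in probability to $\theta_+$ and $\theta_-$. By reflection symmetry, each is selected with probability tending to $1/2$. Since $\widehat\Psi$ is a continuous function of $\widehat\theta$ and sample means, its limit law follows.

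The estimated influence function is a polynomial in the observed data within each pattern. Its coefficients are bounded in probability, because both Hessians are nonsingular. Its empirical second moment is therefore $O_P(1)$, which proves part 3. \qed

\section{Evaluation of the constant $\omega_r(\kappa)$}\label{sec-supp-omega}

We prove Theorem~\ref{thm-omega}. Put $\rho=\sqrt{1+\kappa}$. Since $P_r=I$, any slack in \eqref{eq-feasible} can be absorbed into $D_r$ without decreasing the objective. We may thus impose equality when maximizing.

\subsection{Proof of part (a)}

The case $r=1$ is immediate. For $r=2$, equality in \eqref{eq-feasible} gives
\[
D_1=\kappa\begin{pmatrix}x&c\\c&y\end{pmatrix},\qquad
D_2=\frac{\kappa}{\rho^2}\begin{pmatrix}1-\rho^2x&-c\\-c&1-y\end{pmatrix}.
\]
Some $x$ makes both matrices positive semidefinite if and only if $y\in[0,1]$ and $c^2(\rho^2-\kappa y)\le y(1-y)$. The norm of $P_1D_1P_1+D_2$ is $\kappa(1+d)/\rho^2$, where $d\ge0$ solves $d(d+y)=c^2$. This norm is at most one, so $\kappa d\le1$.

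In terms of $d$, the constraint is $\rho^2d^2\le(1-\kappa d)y(1-d-y)$. For $d>0$ this forces $d<1$, and the best choice is $y=(1-d)/2$. The constraint then factors as
\[
(d+1)\{\kappa d^2+(3+\kappa)d-1\}\le0.
\]
Substituting the positive root into $\omega_2=(1-\kappa d)/\rho^2$ gives the stated formula.

For the general bound, we use the classical square root factorization of partial sums. The numbers $c_j=\binom{2j}j4^{-j}$ are the Taylor coefficients of $(1-z)^{-1/2}$. Hence $P_k=\sum_{j=1}^kc_{k-j}Q_j$, where $Q_j=\diag(c_{j-1},\dots,c_0,0,\dots,0)$. By the Cauchy--Schwarz inequality and $\sum_kD_k\preceq\kappa I$,
\[
\sum_ku^\top P_kD_kP_ku\le G_r\sum_{j,k}u^\top Q_jD_kQ_ju\le\kappa G_r\sum_j\|Q_ju\|^2\le\kappa G_r^2\|u\|^2.
\]

\subsection{An ellipse and its conformal map}

Let $a^2=(\rho+1)/2$ and $b^2=(\rho-1)/2$, and consider the closed ellipse
\[
\mathcal E=\{x+iy:\ x^2/a^2+y^2/b^2\le1\}.
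\]
Its foci are $\pm1$. It is the image under $\sin$ of the strip $|\operatorname{Im}w|\le y_0$, where $y_0=\frac12\arsinh\sqrt\kappa$.

Let $\varphi$ be the conformal map of $\mathcal E$ onto the closed unit disk with $\varphi(0)=0$ and $\varphi'(0)>0$, and let $F=\varphi^{-1}$. Both maps are odd, have real Taylor coefficients, and extend analytically across the boundary. With $\gamma=\pi/(4y_0)$,
\begin{equation}\label{eq-map}
|\varphi(\sin w)|=\prod_{j\in\mathbb Z}|\tanh\{\gamma(w-j\pi)\}|,\qquad|\operatorname{Im}w|\le y_0.
\end{equation}
This is a form of Schwarz's classical formula; see \citet{Nehari1952}. To verify it, note that both sides are $\pi$-periodic, equal one on the edges of the strip, and have simple zeros exactly at $\pi\mathbb Z$. The logarithm of their ratio is harmonic and vanishes by the maximum principle. Taking $w=\pi/2$ gives $\varphi(1)^2=1/\lambda$.

In the regime of part (c), $2\gamma\sim\pi/\sqrt\kappa$. Hence, for fixed $x>0$,
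\begin{equation}\label{eq-scale}
re^{-2\gamma x}\to\infty\ \text{ if }x<\vartheta,\qquad re^{-2\gamma x}\to0\ \text{ if }x>\vartheta.
\end{equation}

\subsection{Lower bounds in parts (b) and (c)}

We use the following theorem of \citet{Crouzeix2017}. If $N$ is a square complex matrix and $f$ is holomorphic near its numerical range $\{v^*Nv:\|v\|=1\}$, then $\|f(N)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that set.

Take an optimal family with equality in \eqref{eq-feasible}. Stack the matrices $(D_k/\kappa)^{1/2}$ vertically to form $J$, and the matrices $(D_k/\kappa)^{1/2}P_k$ to form $L$. Then $J^\top J+\kappa L^\top L=I$ and
\[
\omega_r=1-\kappa\|L\|^2=\min_{\|u\|=1}\|Ju\|^2.
\]
The matrix $L$ is a triangular truncation of $J$. The factor $\pi^{-1}\log r$ in part (c) is the known growth of the norm of that operation \citep{Angelos1992}.

Define
\[
M=\frac{L-J}{\rho},\qquad K=\kappa\rho M^\top L,\qquad
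N=\sqrt{\kappa\rho}\begin{pmatrix}0&M^\top\\L&0\end{pmatrix}.
\]
The matrix $K=-\sum_k(I-P_k)D_kP_k$ is strictly lower triangular. Hence $K^r=0$ and $N^{2r+1}=0$. Substituting $J=L-\rho M$ into $J^\top J+\kappa L^\top L=I$ yields
\begin{gather}
J^\top(J+\kappa L)=I-K,\label{eq-factor}\\
\frac{\kappa\rho}{4a^2}\|(L+M)u\|^2+\frac{\kappa\rho}{4b^2}\|(L-M)u\|^2=\|u\|^2.\label{eq-ellipse}
\end{gather}
At a complex unit vector $(u,v)$, the quadratic form of $N$ equals $x+iy$, where
\[
x=\sqrt{\kappa\rho}\,\operatorname{Re}\{v^*(L+M)u\},\qquad
y=\sqrt{\kappa\rho}\,\operatorname{Im}\{v^*(L-M)u\}.
\]
By \eqref{eq-ellipse}, $x^2/a^2+y^2/b^2\le4\|u\|^2\|v\|^2\le1$. Thus the numerical range of $N$ lies in $\mathcal E$.

\paragraph{Part (b).}
Consider the even function
\[
f(z)=\frac1{1-z^2}\cdot\frac{1-\lambda^r\varphi(z)^{2r}}{1-\lambda^{-r}\varphi(z)^{2r}}.
\]
It is holomorphic near $\mathcal E$, because $\varphi(\pm1)^2=1/\lambda$. On the boundary of $\mathcal E$, the second factor has modulus $\lambda^r$ and $|1-z^2|\ge b^2$.

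Since $f(z)=(1-z^2)^{-1}+O(z^{2r})$, the upper left block of $f(N)$ is $(I-K)^{-1}$. Therefore
\[
\|(I-K)^{-1}\|\le(1+\sqrt2)\lambda^r/b^2.
\]
The Cauchy--Schwarz inequality gives $\|J+\kappa L\|\le\rho$. By the transpose of \eqref{eq-factor}, $\|u\|\le\rho\|(I-K)^{-1}\|\|Ju\|$. Hence
\[
\sqrt{\omega_r}\ge\frac{1-1/\rho}{2(1+\sqrt2)}\,\lambda^{-r},
\]
and the bound follows from $4(1+\sqrt2)^2<24$.

\paragraph{Part (c).}
There is nothing to prove if $\vartheta\ge\pi/2$, so fix $x\in(\vartheta,\pi/2)$. Put $s=e^{-1/r}$. We have $|\tanh w|\ge\tanh|\operatorname{Re}w|$. By \eqref{eq-map} and \eqref{eq-scale},
\[
-\log|\varphi(\sin w)|=O(e^{-2\gamma x})=o(1/r),
\]
uniformly over the part of the strip where $x\le|\operatorname{Re}w|\le\pi/2$. Eventually, therefore, $|F|^2\le\sin^2x+b^2$ on the disk $|z|\le s$.

Fix an integer $q\ge1$, write $F^q=\sum_jg_jz^j$, and define
\[
\tilde g(z)=\sum_jg_j\,s^{\,j-2r+|j-2r|}z^j.
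\]
This is $s^{-2r}=e^2$ times the convolution of $F(sz)^q$ with a modulated Poisson kernel, whose $L^1$ norm is one. Hence $|\tilde g|\le e^2(\sin^2x+b^2)^{q/2}$ on the unit disk. Its coefficients agree with those of $F^q$ through degree $2r$, so $(\tilde g\circ\varphi)(N)=N^q$. Thus
\[
\|N^q\|\le(1+\sqrt2)e^2(\sin^2x+b^2)^{q/2}.
\]
The Hermitian part $N_1$ of $N$ has norm at most $a\to1$, and $\|N-N_1\|\le b\to0$. It follows that $\|N\|^q=\|N_1^q\|+o(1)=\|N^q\|+o(1)$. Take the upper limit, then let $q\to\infty$ and $x\downarrow\vartheta$. This gives $\limsup\|N\|\le\sin\vartheta$. Since $1-\omega_r=\kappa\|L\|^2\le\|N\|^2$, we obtain $\liminf\omega_r\ge\cos^2\vartheta$.

\subsection{Upper bounds in parts (b) and (c)}

Let $\mathcal I_1\succeq\dots\succeq\mathcal I_r$ be orthogonal projections in a real Hilbert space. Suppose that the vectors $\xi_1,\dots,\xi_r$ satisfy
\begin{equation}\label{eq-system}
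\langle\xi_j,(1+\kappa\mathcal I_t)\xi_t\rangle=I(j=t)\qquad\text{for }j\le t.
\end{equation}
Let $D_k$ have entries $\kappa\langle\xi_j,(\mathcal I_k-\mathcal I_{k+1})\xi_t\rangle$, where $\mathcal I_{r+1}$ is read as zero. Then $\sum_kP_kD_kP_k$ is $\kappa$ times the Gram matrix of the $\mathcal I_t\xi_t$. Also, $\kappa^{-1}\sum_kD_k$ is at most the Gram matrix of the $\xi_t$. By \eqref{eq-system}, the family is feasible, and for every $u\ne0$,
\begin{equation}\label{eq-test}
\omega_r\le1-\frac{\kappa\|\sum_tu_t\mathcal I_t\xi_t\|^2}{\|u\|^2}=\frac{\|\sum_tu_t\xi_t\|^2}{\|u\|^2}.
\end{equation}

We take the square integrable functions on the unit circle with real Fourier coefficients, under normalized arc length. For $t\ge1$, let $\mathcal I_t$ retain the powers $z^j$ with $j>2t$, and put
\[
\xi_t=(\kappa\rho)^{-1/2}z^{2t}(F-\rho\bar F),\qquad\text{so that}\qquad
\mathcal I_t\xi_t=(\kappa\rho)^{-1/2}z^{2t}F.
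\]
The boundary of $\mathcal E$ has the equation $(\rho\bar w-w)^2=\kappa(\bar w^2-1)$. Write $1-F(z)^2=\sum_{j\ge0}m_jz^{2j}$, and set $m_j=0$ for $j<0$. For all $j,t\ge1$,
\[
\langle\xi_j,(1+\kappa\mathcal I_t)\xi_t\rangle
=-\frac1\kappa\int z^{2(j-t)}(\rho\bar F-F)^2
=\int z^{2(j-t)}(1-\bar F^2)=m_{j-t}.
\]
Since $m_0=1$, \eqref{eq-system} holds.

\paragraph{Part (b).}
We have $\sum_jm_j\lambda^{-j}=1-F(\varphi(1))^2=0$. The nonzero function $f=\sum_{j\ge2}\lambda^{-j}\xi_j$ is therefore orthogonal to $(1+\kappa\mathcal I_t)\xi_t$ for every $t\ge2$. Thus \eqref{eq-system} remains true if we replace $\mathcal I_1$ by the identity and $\xi_1$ by $f/(\rho\|f\|)$.

Take $u_1=\rho\|f\|$ and $u_t=-\lambda^{-t}$ for $2\le t\le r$. Then
\[
\sum_{t=1}^ru_t\xi_t=\sum_{j>r}\lambda^{-j}\xi_j=\lambda^{-(r-1)}z^{2(r-1)}f.
\]
Since $\|u\|\ge\rho\|f\|$, \eqref{eq-test} gives $\omega_r\le\lambda^{-2(r-1)}/\rho^2$.

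\paragraph{Part (c).}
The bound is trivial if $\vartheta=0$. Otherwise, fix $0<x<\min\{\vartheta,\pi/2\}$ and return to the unmodified system. Put $s=\varphi(\sin x)$ and $u_t=s^{2(t-1)}$. Then
\[
\sum_tu_t\mathcal I_t\xi_t=(\kappa\rho)^{-1/2}z^3g(z^2),
\]
where $g$ is analytic on the closed disk and $g(s^2)=s^{-1}\|u\|^2\sin x$. The Cauchy--Schwarz inequality for the Taylor coefficients gives $\|g\|^2\ge(1-s^4)g(s^2)^2$. As $(1-s^4)\|u\|^2=1-s^{4r}$, \eqref{eq-test} yields
\[
1-\omega_r\ge\rho^{-1}(1-s^{4r})\sin^2x.
\]
By \eqref{eq-map}, $s\le\tanh(\gamma x)\le\exp(-2e^{-2\gamma x})$. Hence $s^{4r}\to0$ by \eqref{eq-scale}. Letting $x\uparrow\min\{\vartheta,\pi/2\}$ completes the proof. \qed

\end{document}
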